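\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\cv}{\boldsymbol{c}}
\newcommand{\dv}{\boldsymbol{d}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\gv}{\boldsymbol{g}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\rv}{\boldsymbol{r}}
\newcommand{\uv}{\boldsymbol{u}}
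\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\bv}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\piv}{\boldsymbol{\pi}}
\newcommand{\phiv}{\boldsymbol{\phi}}
\newcommand{\Dv}{\boldsymbol{\Delta}}
\allowdisplaybreaks

\title{Exact Support Recovery by Stochastic Gradient Descent\\ for Probabilistic Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic best subset selection gives each covariate an inclusion probability and runs stochastic gradient descent on the logits. Its convergence to the true model has been proved only for an idealized recursion, in which the gradient is averaged over both the Monte Carlo noise and the data. We prove convergence of the algorithm itself, on one fixed data set, with a constant step size and as few as one Monte Carlo sample per step. The number of steps is nearly linear in the dimension $p$, up to a polynomial factor in the scale of the problem, and the error then decays at the exact order $1/t$. The result covers correlated designs with bounded sparse eigenvalues. For a standard Gaussian design, noise level $\sigma$, and $S=o(p)$ nonzero coefficients of magnitude at least $a$ with $S\to\infty$, the algorithm recovers the support exactly as soon as
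\[
n\ge(1+\varepsilon)\max\Big\{2\Big(S+\frac{\sigma^2}{a^2}\Big)\log\frac pS,\ \frac{2\sigma^2}{a^2}\big(\sqrt{\log p}+\sqrt{\log S}\big)^2\Big\}.
\]
The second term, with its constant, is necessary for every estimator. The algorithm is therefore optimal whenever that term dominates, which includes a range where $n$ is only proportional to $S\log(p/S)$.
\end{abstract}

\section{Introduction}

Best subset selection looks for the few covariates that explain a response by charging a fixed price for each covariate in the model. Given a design $\X\in\bR^{n\times p}$, a response $\yv\in\bR^n$ and a penalty $\lambda>0$, it solves
\begin{equation}\label{eq:bss}
\min_{\bv\in\bR^p}\Big\{\frac1n\norm{\yv-\X\bv}^2+\lambda\norm{\bv}_0\Big\}.
\end{equation}
\citet{yin2020} replace the search over subsets by an optimization over independent inclusion probabilities. They update the logits by stochastic gradient descent with the unbiased uniform gradient (U2G) estimator, which needs two least squares fits per Monte Carlo sample.

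Their convergence theorem \citep[Theorem 2]{yin2020} concerns a different recursion. There the gradient is replaced by its expectation over the Monte Carlo noise, a standard Gaussian design and the regression noise. Each probability then moves monotonically to its correct value, at rate $1/t$. Running this recursion would take infinitely many data sets. On a single data set an inactive covariate can be more correlated with the residual than an active one, so its probability may first rise. Moreover, the gradient vanishes near every subset, correct or not, and Monte Carlo noise can carry the iterates close to a wrong one.

This paper removes both expectations and leaves the algorithm unchanged. First, we give deterministic conditions on the data under which the iterates reach the active set after an explicit number of steps, stay there forever, and converge at rate $1/t$ (Theorem~\ref{thm:main}). Bounded sparse eigenvalues and a minimum signal condition imply these conditions. Neither independence of the covariates nor an irrepresentable condition is needed.

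Second, we obtain a sample size with explicit constants in the Gaussian model of \citet{yin2020}. With $S$ active coefficients of magnitude at least $a$ and noise variance $\sigma^2$, put
\begin{equation}\label{eq:thresholds}
n_1=2\Big(S+\frac{\sigma^2}{a^2}\Big)\log\frac pS,\qquad
n_2=\frac{2\sigma^2}{a^2}\big(\sqrt{\log p}+\sqrt{\log S}\big)^2 .
\end{equation}
The algorithm recovers the active set exactly above $\max\{n_1,n_2\}$ (Theorem~\ref{thm:gauss}), and no estimator does so below $n_2$ (Proposition~\ref{prop:lower}). The analysis in expectation assumes $n\gtrsim\sqrt{p\log n}$ and $n\gtrsim\norm{\bv^*}^2/a^2$, where $\bv^*$ is the true coefficient vector. Our sample size is logarithmic in $p$ and does not depend on $\norm{\bv^*}$. In exchange we need a smaller step size and, for the sharp constants, a small initialization.

\paragraph{Related work.}
The closest work is \citet{yin2020}. The U2G estimator was found independently by \citet{dong2020} under the name DisARM. \citet{kunes2022} study its variance and report subset selection experiments in which it settles on a wrong model. \citet{jana2021} prove support recovery for the minimizer of a related objective with stochastic gates, and \citet{mei2023} prove convergence of constant-step stochastic softmax gradients in bandit problems. We know of no earlier recovery guarantee for the U2G iterates on a fixed data set.

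Other efficient selectors have guarantees with non-sharp constants. Examples are forward--backward selection \citep{zhang2011}, splicing \citep{zhu2020}, local search \citep{gamarnik2022}, and the two-stage method of \citet{ndaoudtsybakov2020}, which needs a constant multiple of $\max\{n_1,n_2\}$ samples. The constant in $n_2$ comes from the Gaussian sequence model \citep{butucea2018}. Efficient methods attain it when $S\log(p/S)=o(n)$, or under stronger sparsity assumptions \citep{ndaoud2020,gao2022,roy2022}.

When $n\asymp S\log(p/S)$, the sharp results known to us are of a different kind. Sign recovery by the Lasso needs at least $2S\log(p-S)$ samples \citep{wainwright2009}. Noiseless $L_1$ minimization has the threshold $2S\log(p/S)$ \citep{donoho2009}. For binary signals and low noise, \citet{bandeira2022} obtain approximate recovery above $2S\log(p/S)$, with a low-degree lower bound for detection that approaches this value as $\log S/\log p\to0$. \citet{takeuchi2024} gives thresholds at which Bayesian message passing has vanishing relative squared error. To our knowledge, exact recovery from noisy data at $\max\{n_1,n_2\}$ has not appeared in the literature for any efficient method.

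Our proof borrows several ideas. Reading a reparameterized gradient method with small initialization as mirror descent is familiar from the study of implicit regularization; see \citet{pesme2023}, and \citet{vaskevicius2019} for sparse recovery from a small initialization. Condition (C1) below is a weighted, discrete form of variational coherence \citep{zhou2017}. Eigenvalue bounds on the gain of one covariate are standard for greedy selection \citep{das2011,zhang2011}, and so is counting false selections by an upper sparse eigenvalue \citep{zhanghuang2008}. The new step is to let one potential function pay for the growth of every group of inactive covariates, without loss in the constant.

\paragraph{Organization.}
Section~\ref{sec:alg} recalls the algorithm and introduces the potentials. Section~\ref{sec:fixed} establishes convergence on a fixed data set. Section~\ref{sec:gauss} derives the sample size for Gaussian designs, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendix.

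\paragraph{Notation.}
We identify a vector $\zv\in\{0,1\}^p$ with a subset of $[p]=\{1,\dots,p\}$. The active set $\cA$ has size $S\ge1$ and indicator $\zv^*$. The missing and the false covariates of $\zv$ are $M=M(\zv)=\cA\setminus\zv$ and $N=N(\zv)=\zv\setminus\cA$. We write $X_j$ for the $j$th column of $\X$ and $\hS=\X^\top\X/n$. Sets used as subscripts select columns, entries or submatrices, and $\norm{\cdot}$ is the Euclidean norm.

\section{The Gradient Method and Its Potentials}\label{sec:alg}

Let $R(\zv)=\min_{\av}\norm{\yv-\X_{\zv}\av}^2/n$ and $f(\zv)=R(\zv)+\lambda\norm{\zv}_0$, so that problem~\eqref{eq:bss} amounts to minimizing $f$. For logits $\phiv\in\bR^p$, put
\[
\pi_j=\frac1{1+e^{-\phi_j}},\qquad q_j=\min\{\pi_j,1-\pi_j\}.
\]
The method descends on $\cE(\phiv)=\E f(\zv)$, where the $z_j\sim\text{Bern}(\pi_j)$ are independent. For $\uv$ uniform on $(0,1)^p$, set $z_j=\one_{[u_j>1-\pi_j]}$ and $\tilde z_j=\one_{[u_j<\pi_j]}$. The U2G estimator is
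\[
g_j(\uv;\phiv)=\frac{1-q_j}{2}\,[f(\zv)-f(\tilde\zv)]\,(z_j-\tilde z_j).
\]
With step size $\rho>0$ and $K\ge1$ fresh independent samples per step, Algorithm~1 of \citet{yin2020} is
\begin{equation}\label{eq:sgd}
\phiv^{(t+1)}=\phiv^{(t)}-\frac\rho K\sum_{i=1}^K\gv(\uv_{t,i};\phiv^{(t)}),\qquad
\hat\zv^{(t)}=\one_{[\piv^{(t)}>1/2]}.
\end{equation}

The \emph{gain} of covariate $j$ at $\zv$ is $G_j(\zv)=R(\zv\setminus\{j\})-R(\zv\cup\{j\})$. It does not depend on $z_j$, and it lies in $[0,R_0]$ with $R_0=\norm{\yv}^2/n$. For a weight $w\in(0,1]$, let
\[
D(\zv)=\sum_{j\in M}(G_j(\zv)-\lambda)+w\sum_{j\in N}(\lambda-G_j(\zv)).
\]
This is a weighted sum of the decreases of $f$ over all single flips toward $\zv^*$. Individual terms may be negative. We write $\bar G_j$ and $\bar D$ for the expectations of $G_j(\zv)$ and $D(\zv)$ under the current probabilities $\piv$.

With $\psi(x)=x+e^x$, define the potentials
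\[
\Theta(x)=\psi(x)-\psi(-x),\qquad V(\phiv)=\sum_{j\in\cA}\psi(-\phi_j)+w\sum_{j\notin\cA}\psi(\phi_j).
\]
They are chosen to cancel the factor $\pi_j(1-\pi_j)$ that makes the gradient vanish near every subset.

\begin{lemma}\label{lem:drift}
For fixed data and any $\phiv$, we have $\E_{\uv}g_j=\partial_j\cE(\phiv)=\pi_j(1-\pi_j)(\lambda-\bar G_j)$. Consequently,
\[
\Theta'(\phi_j)\,\E_{\uv}g_j=\lambda-\bar G_j,\qquad \langle\nabla V(\phiv),\E_{\uv}\gv\rangle=\bar D .
\]
\end{lemma}

The first statement is Lemma~1 of \citet{yin2020}. The other two say that, to first order, $\Theta(\phi_j)$ accumulates the net gain of covariate $j$, while $V$ decreases at speed $\bar D$.

\section{Convergence on a Fixed Data Set}\label{sec:fixed}

In this section $(\X,\yv)$ is deterministic, and all probabilities refer to the Monte Carlo samples.

\begin{definition}[Descent and confinement conditions]
Fix an integer $k\ge1$, a margin $\gamma\in(0,1)$ and a weight $w\in(0,1]$. Call $\zv$ \emph{admissible} if $|N(\zv)|<k$.
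\begin{itemize}
\item[(C1)] $D(\zv)\ge\gamma\lambda$ for every admissible $\zv\ne\zv^*$, and $G_j(\zv^*)\le(1-\gamma)\lambda$ for every $j\notin\cA$.
\item[(C2)] For every admissible $\zv$ and every $B\subseteq\cA^c$ with $|B|=k$,
\[
\frac1k\sum_{j\in B}G_j(\zv)\le(1-\gamma)\Big(\lambda+\frac{D(\zv)}S\Big).
\]
\end{itemize}
\end{definition}

Condition (C1) makes $V$ decrease while the sampled subsets are admissible. To see the role of (C2), start every logit at $-\log L$ with $L$ large. Then $V\approx SL$, whatever the size of the coefficients, so the sum of $\rho\bar D$ along the path is at most about $SL$. By (C2), the average of $\Theta(\phi_j)$ over any $k$ inactive covariates can rise by at most about $(1-\gamma)L$. This average starts near $-L$, so $k$ inactive covariates never have large probabilities at the same time.

The conditions follow from familiar assumptions. Suppose that, for some $0<\mu\le\nu$,
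\begin{equation}\label{eq:SE}
\mu\I\preceq\hS_{\cA\cup J,\cA\cup J}\preceq\nu\I\quad\text{for all }J\subseteq\cA^c\text{ with }|J|\le2k .
\end{equation}
Let $\hb$ be the least squares fit on $\cA$, extended by zeros, and put
\[
\kappa=\frac\nu\mu,\qquad \rv=\yv-\X\hb,\qquad b=\min_{j\in\cA}|\widehat\beta_j|,\qquad \omega=\frac{\norm{\X^\top\rv}_\infty}n .
\]

\begin{proposition}\label{prop:SE}
Assume \eqref{eq:SE} and $8\kappa\omega^2/\mu\le\lambda\le\mu b^2/(4\kappa)$. Then (C1) holds with $w=1/(4\kappa^2)$ and $\gamma=1/(8\kappa^2)$. If $k\ge12\kappa^2S$, then (C2) holds as well.
\end{proposition}

We now state the convergence theorem. It covers a small initialization, for which $k$ can be small, and a general initialization, for which $k$ must be larger.

\begin{theorem}[Convergence of the stochastic iterates]\label{thm:main}
There are absolute constants $c,C>0$ for which the following holds. Assume (C1), and let $K\ge1$ and $\delta\in(0,1/2]$. Choose $\Lambda\ge\max\{R_0/\lambda,S+1\}$, put $\Gamma=\Lambda/\gamma$, and choose $L\ge3$ with $L\ge Cp\Gamma^3\log L$. Suppose that one of the following holds.
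\begin{itemize}
\item[(i)] Condition (C2) holds, $\phi_j^{(0)}=-\log L$ for all $j$, and
\[
\Lambda\ge S+k,\qquad \rho\lambda\le\frac{c}{\Gamma^9\log(L/\delta)}.
\]
\item[(ii)] The initialization is any vector with $\norm{\phiv^{(0)}}_\infty\le\log L$, and
\[
\Lambda\ge \frac{R_0}\lambda+\norm{\piv^{(0)}}_1+2,\qquad k\ge11\Lambda+4\log\frac1\gamma,\qquad \rho\lambda\le\frac{c\delta}{L^4}.
\]
\end{itemize}
Let $T=\lceil48\Gamma^2L/(\rho\lambda)\rceil$. Then there is an event $\cG$ of probability at least $1-\delta$ such that the iterates \eqref{eq:sgd} satisfy:
\begin{itemize}
\item[(a)] On $\cG$, we have $\hat\zv^{(t)}=\zv^*$ for all $t\ge T$, and $\piv^{(t)}\to\zv^*$.
\item[(b)] For every $t\ge T$ and $j\in[p]$,
\[
\frac1{164\,\Lambda\rho\lambda t}\le\E\big[|\pi_j^{(t)}-z_j^*|\one_{\cG}\big]\le\E\big[\norm{\piv^{(t)}-\zv^*}_\infty\one_{\cG}\big]\le\frac{44}{\gamma\rho\lambda t}.
\]
\end{itemize}
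\end{theorem}

\begin{remark}\label{rem:time}
Part (b) shows that the two-sided rate $1/t$ of the averaged recursion holds for the actual iterates. In case (i), the smallest permitted $L$ and the largest permitted $\rho$ give
\[
T=O\big(p\,\Gamma^{14}\log^2(p\Gamma/\delta)\big).
\]
With $K=1$ this means $2T$ least squares fits. We have not optimized the power of $\Gamma$. Large coefficients increase $\Gamma$ and hence the running time, but they do not affect the hypotheses of Proposition~\ref{prop:SE}.
\end{remark}

\section{Sample Size under Gaussian Designs}\label{sec:gauss}

We now assume that the data are drawn once from the model
\begin{equation}\label{eq:model}
\yv=\X\bv^*+\xiv,\qquad\xiv\sim\cN(0,\sigma^2\I_n),
\end{equation}
where $\xiv$ is independent of $\X$, $|\beta_j^*|\ge a>0$ for $j\in\cA$, and $\beta_j^*=0$ otherwise. Limits are taken as $p\to\infty$, and $n,S,a,\sigma,\lambda,\bv^*$ may depend on $p$.

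\begin{theorem}[Exact recovery]\label{thm:gauss}
Let the entries of $\X$ be independent standard normal variables, with $S/p\to0$ and $(\log p)/n\to0$. Fix $\varepsilon\in(0,1)$. Assume that $n\ge(1+\varepsilon)n_1$ and that $\lambda>0$ satisfies
\begin{equation}\label{eq:window}
(1+\varepsilon)\,\sigma\sqrt{\frac{2\log p}n}\le\sqrt\lambda\le(1-\varepsilon)a-\sigma\sqrt{\frac{2\log S}n}.
\end{equation}
Then, with probability tending to one uniformly in $\bv^*$, conditions (C1) and (C2) hold with $\gamma=\varepsilon/4$, some $w$, and some $k\le S\le R_0/\lambda$. On that event, Theorem~\ref{thm:main}(i) applies with the observable value $\Lambda=2R_0/\lambda$. In particular, for $\delta\to0$ and with $L$, $\rho$, $T$ and the initialization chosen as there,
\[
\bP\big(\hat\zv^{(t)}=\zv^*\text{ for all }t\ge T,\ \text{and }\piv^{(t)}\to\zv^*\big)\to1 .
\]
\end{theorem}

The assumption $(\log p)/n\to0$ follows from $n\ge n_1$ when $S\to\infty$. The interval \eqref{eq:window} is nonempty once $n\ge(\frac{1+\varepsilon}{1-\varepsilon})^2n_2$. As $\varepsilon$ is arbitrary, a sample size that exceeds $\max\{n_1,n_2\}$ by any fixed factor is enough. For $\sigma>0$, the left endpoint gives a tuning that uses neither $S$ nor $a$. The right endpoint of a nonempty interval is at least $(1-\varepsilon)a/2$, and gives a running time polynomial in $n$, $p$ and $(\norm{\bv^*}^2+\sigma^2)/a^2$.

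The term $n_2$ cannot be lowered by any method. This follows from a standard extreme value argument \citep[cf.][]{fletcher2009,butucea2018}, which we include for completeness.

\begin{proposition}\label{prop:lower}
Let the entries of $\X$ be independent standard normal variables, with $S/p\to0$, $(\log p)/n\to0$ and $n\le(1-\varepsilon)n_2$ for a fixed $\varepsilon>0$. Let $\cA$ be uniform among the sets of size $S$, and let $\bv^*=a\zv^*$. Then every estimator of $\cA$ is wrong with probability tending to one.
\end{proposition}

\begin{remark}
(i) Let $S=\lceil p^\vartheta\rceil$ with $0<\vartheta<1$. Then $n_2\ge(1-o(1))n_1$ whenever
\[
\frac{Sa^2}{\sigma^2}\le\frac{2\sqrt\vartheta}{1-\sqrt\vartheta},
\]
and in this range the gradient method attains the information-theoretic threshold. For example, if $\vartheta=1/2$ and $Sa^2=4\sigma^2$, the threshold is $n_2\approx1.46\,S\log p$. The Lasso needs at least $(2-o(1))S\log p$ samples.

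(ii) The left endpoint of \eqref{eq:window} is sharp. Given $(\X_\cA,\xiv)$, the variables $X_j^\top\rv$, $j\notin\cA$, are independent $\cN(0,\norm{\rv}^2)$. Hence $\max_{j\notin\cA}G_j(\zv^*)\ge(2-o_{\bP}(1))\sigma^2(\log p)/n$ when $S$ and $\log p$ are $o(n)$ and $S=o(p)$. If $\lambda$ is smaller than this by a fixed factor, $\zv^*$ is not even a local minimum of $f$. The analysis in expectation does not detect this constraint.
\end{remark}

Finally, Proposition~\ref{prop:SE} covers correlated covariates and general initializations.

\begin{corollary}\label{cor:corr}
Let the rows of $\X$ be independent $\cN(0,\boldsymbol\Sigma)$, where the spectrum of $\boldsymbol\Sigma$ lies in a fixed compact subinterval of $(0,\infty)$. There are constants $c_0,C_0,\gamma>0$, depending only on that interval, such that for $0<\lambda\le c_0a^2$ the following hold with probability tending to one.
\begin{itemize}
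\item[(a)] If $n\ge C_0S\log(ep/S)$ and $\lambda\ge C_0\sigma^2(\log p)/n$, then Theorem~\ref{thm:main}(i) applies with some $k\le C_0S$.
\item[(b)] If $\lambda\ge C_0(\norm{\bv^*}^2+\sigma^2)(\log p)/n$, then Theorem~\ref{thm:main}(ii) applies to every initialization with $\norm{\piv^{(0)}}_1\le c_0n/\log p$.
\end{itemize}
In both cases $L$ and $\rho$ are to be chosen as in that theorem.
\end{corollary}

Up to constants and one factor $\log p$, the conditions in (b) on $\lambda$ and on the initialization are those of \citet[Theorem 2]{yin2020}.

\section{Discussion}\label{sec:disc}

We have shown that the U2G method recovers the active set from a single data set and with a single Monte Carlo sample per step. Under a standard Gaussian design it succeeds above $\max\{n_1,n_2\}$, which is optimal when $n_2\ge n_1$.

Three questions remain. First, we have not proved that $n_1$ is necessary for this algorithm. The results of \citet{bandeira2022} suggest a computational barrier there in part of the parameter range. Second, our step sizes are far smaller than those used in practice, and the running time is polynomial in $R_0/\lambda$ rather than in its logarithm. Third, Theorem~\ref{thm:main} uses nothing about least squares beyond (C1), (C2) and the fact that $R$ is a nonincreasing set function with values in $[0,R_0]$. Verifying these conditions for generalized linear models would extend the guarantee to them.

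\begin{thebibliography}{99}
\bibitem[Bandeira et~al.(2022)]{bandeira2022} A.~S. Bandeira, A.~El Alaoui, S.~B. Hopkins, T.~Schramm, A.~S. Wein, and I.~Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727, 2022.
\bibitem[Butucea et~al.(2018)]{butucea2018} C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov. Variable selection with Hamming loss. \emph{Annals of Statistics}, 46, 2018.
\bibitem[Das and Kempe(2011)]{das2011} A.~Das and D.~Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In \emph{ICML}, 2011.
\bibitem[Davidson and Szarek(2001)]{davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
\bibitem[Dong et~al.(2020)]{dong2020} Z.~Dong, A.~Mnih, and G.~Tucker. DisARM: an antithetic gradient estimator for binary latent variables. In \emph{NeurIPS}, 2020.
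\bibitem[Donoho and Tanner(2009)]{donoho2009} D.~L. Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{Journal of the American Mathematical Society}, 22, 2009.
\bibitem[Fletcher et~al.(2009)]{fletcher2009} A.~K. Fletcher, S.~Rangan, and V.~K. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. \emph{IEEE Transactions on Information Theory}, 55, 2009.
\bibitem[Gamarnik and Zadik(2022)]{gamarnik2022} D.~Gamarnik and I.~Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Annals of Statistics}, 50, 2022. See also arXiv:1711.04952.
\bibitem[Gao and Zhang(2022)]{gao2022} C.~Gao and A.~Y. Zhang. Iterative algorithm for discrete structure recovery. \emph{Annals of Statistics}, 50, 2022.
\bibitem[Jana et~al.(2021)]{jana2021} S.~Jana, H.~Li, Y.~Yamada, and O.~Lindenbaum. Support recovery with stochastic gates: theory and application for linear models. arXiv:2110.15960, 2021.
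\bibitem[Kunes et~al.(2022)]{kunes2022} R.~Z. Kunes, M.~Yin, M.~Land, D.~Haviv, D.~Pe'er, and S.~Tavar\'e. Gradient estimation for binary latent variables via gradient variance clipping. arXiv:2208.06124, 2022.
\bibitem[Mei et~al.(2023)]{mei2023} J.~Mei, Z.~Zhong, B.~Dai, A.~Agarwal, C.~Szepesv\'ari, and D.~Schuurmans. Stochastic gradient succeeds for bandits. In \emph{ICML}, 2023.
\bibitem[Ndaoud(2020)]{ndaoud2020} M.~Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.
\bibitem[Ndaoud and Tsybakov(2020)]{ndaoudtsybakov2020} M.~Ndaoud and A.~B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Transactions on Information Theory}, 66, 2020.
\bibitem[Pesme and Flammarion(2023)]{pesme2023} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488, 2023.
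\bibitem[Roy et~al.(2022)]{roy2022} S.~Roy, A.~Tewari, and Z.~Zhu. High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508, 2022.
\bibitem[Takeuchi(2024)]{takeuchi2024} K.~Takeuchi. Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320, 2024.
\bibitem[Va\v{s}kevi\v{c}ius et~al.(2019)]{vaskevicius2019} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, and P.~Rebeschini. Implicit regularization for optimal sparse recovery. arXiv:1909.05122, 2019.
\bibitem[Wainwright(2009)]{wainwright2009} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55, 2009.
\bibitem[Yin et~al.(2020)]{yin2020} M.~Yin, N.~Ho, B.~Yan, X.~Qian, and M.~Zhou. Probabilistic best subset selection via gradient-based optimization. arXiv:2006.06448, 2020.
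\bibitem[Zhang and Huang(2008)]{zhanghuang2008} C.-H. Zhang and J.~Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Annals of Statistics}, 36, 2008.
\bibitem[Zhang(2011)]{zhang2011} T.~Zhang. Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Transactions on Information Theory}, 57, 2011.
\bibitem[Zhou et~al.(2017)]{zhou2017} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, S.~Boyd, and P.~Glynn. Stochastic mirror descent in variationally coherent optimization problems. In \emph{NeurIPS}, 2017.
\bibitem[Zhu et~al.(2020)]{zhu2020} J.~Zhu, C.~Wen, J.~Zhu, H.~Zhang, and X.~Wang. A polynomial algorithm for best-subset selection problem. \emph{Proceedings of the National Academy of Sciences}, 117, 2020.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Appendix~\ref{app:aux} collects three auxiliary lemmas, and Appendix~\ref{app:proofs} proves the results of the main text in order.

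\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is Theorem II.13 of \citet{davidson2001}.

\begin{lemma}\label{lem:DS}
Consider an $m\times m'$ matrix of independent standard normal variables, and let $t>0$. With probability at least $1-e^{-t^2/2}$, its largest singular value is at most $\sqrt m+\sqrt{m'}+t$. If $m\ge m'$, then with probability at least $1-e^{-t^2/2}$ its smallest singular value is at least $\sqrt m-\sqrt{m'}-t$.
\end{lemma}

The next lemma relates the gains to the least squares coefficients. Assume \eqref{eq:SE} and fix an admissible $\zv$. Let $\av\in\bR^p$ be the least squares fit on $\zv$, extended by zeros, and put
\[
\hv=\hb-\av,\qquad \cv=\frac{\X^\top(\yv-\X\av)}n,\qquad \cv^*=\frac{\X^\top\rv}n,\qquad H=\sum_{j\in M}G_j(\zv)+\frac{\omega^2}\nu|N| .
\]
Then $\hv$ is supported on $\cA\cup N$, with $\hv_M=\hb_M$ and $\hv_N=-\av_N$. Also $\cv=\hS\hv+\cv^*$, and by the definition of $D$,
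\begin{equation}\label{eq:Did}
D(\zv)=H-\lambda|M|+\Big(w\lambda-\frac{\omega^2}\nu\Big)|N|-w\sum_{j\in N}G_j(\zv).
\end{equation}

\begin{lemma}\label{lem:LS}
We have $c_j^2/\nu\le G_j(\zv)\le c_j^2/\mu$ for $j\notin\zv$, and $G_j(\zv)\le\nu\alpha_j^2$ for $j\in\zv$. Moreover, $\norm{\hv}^2\le\kappa H/\mu$ and $\hv^\top\hS\hv\le\kappa H$.
\end{lemma}

\begin{proof}
Let $ns_j$ be the squared distance from $X_j$ to the span of the columns in $\zv\setminus\{j\}$. Then $1/s_j$ is a diagonal entry of the inverse of $\hS_{\zv\cup\{j\},\zv\cup\{j\}}$, so $s_j\in[\mu,\nu]$. Orthogonalizing $X_j$ against those columns gives $G_j=c_j^2/s_j$ for $j\notin\zv$ and $G_j=s_j\alpha_j^2$ for $j\in\zv$. This proves the first statement.

The normal equations give $\cv_{\zv}=0$ and $\cv^*_\cA=0$. Thus $\hS\hv=\cv-\cv^*$ equals $\cv_M$ on $M$, zero on $\cA\cap\zv$, and $-\cv^*_N$ on $N$. With $F=\cA\cup N$, we get
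\[
\norm{\hS_{FF}\hv_F}^2=\norm{\cv_M}^2+\norm{\cv_N^*}^2\le\nu H .
\]
The left side is at least $\mu^2\norm{\hv}^2$ and at least $\mu\,\hv^\top\hS\hv$.
\end{proof}

The last lemma bounds the increment $\Dv=\phiv^{(t+1)}-\phiv^{(t)}$ of one step of \eqref{eq:sgd}.

\begin{lemma}\label{lem:mom}
Suppose that $\Lambda\ge\max\{1,R_0/\lambda,\norm{\piv^{(t)}}_1\}$, and put $\eta=\rho\lambda\Lambda$. Then, conditionally on $\phiv^{(t)}$, we have $\E|\Delta_j|^r\le20\,q_j\,r!\,\eta^r$ for every integer $r\ge1$.
\end{lemma}

\begin{proof}
By Jensen's inequality it is enough to treat $K=1$. The variables $d_i=|z_i-\tilde z_i|$ are independent $\text{Bern}(2q_i)$, and $\sum_i2q_i\le2\Lambda$. Since
\[
|f(\zv)-f(\tilde\zv)|\le R_0+\lambda\sum_id_i\le\lambda\Big(2\Lambda+\sum_{i\ne j}d_i\Big),
\]
we have $|\Delta_j|\le\eta\,d_jZ$, where $Z=1+\sum_{i\ne j}d_i/(2\Lambda)$ is independent of $d_j$. Furthermore,
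\[
\E e^Z\le\exp\{1+2\Lambda(e^{1/(2\Lambda)}-1)\}\le\exp\{1+2(e^{1/2}-1)\}<10 .
\]
Hence $\E Z^r\le10\,r!$, and the claim follows from $\E d_j=2q_j$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:drift}}

\begin{proof}
The map $\uv\mapsto\one-\uv$ exchanges $\zv$ and $\tilde\zv$, so $\E g_j=(1-q_j)\E[f(\zv)(z_j-\tilde z_j)]$. The pair $(z_j,\tilde z_j)$ equals each of $(1,0)$ and $(0,1)$ with probability $q_j$, independently of the other coordinates. Therefore $\E g_j=q_j(1-q_j)(\lambda-\bar G_j)$, and $q_j(1-q_j)=\pi_j(1-\pi_j)$. This equals $\partial_j\cE$, because $\cE$ is affine in $\pi_j$ with slope $\lambda-\bar G_j$.

Next, $\psi'(\phi_j)=1/(1-\pi_j)$ and $\psi'(-\phi_j)=1/\pi_j$. Thus $\Theta'(\phi_j)=1/(\pi_j(1-\pi_j))$ and
\[
\langle\nabla V,\E\gv\rangle=\sum_{j\in\cA}(1-\pi_j)(\bar G_j-\lambda)+w\sum_{j\notin\cA}\pi_j(\lambda-\bar G_j).
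\]
The right side is $\bar D$, because $G_j(\zv)$ is independent of $z_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:SE}}

\begin{proof}
Let $\zv$ be admissible. By Lemma~\ref{lem:LS}, $b^2|M|\le\norm{\hv}^2\le\kappa H/\mu$, so $\lambda|M|\le H/4$. The same lemma gives $\sum_{j\in N}G_j\le\nu\norm{\hv}^2\le\kappa^2H$. Since $\omega^2/\nu\le\lambda/(8\kappa^2)$, identity \eqref{eq:Did} with $w=1/(4\kappa^2)$ yields
\[
D(\zv)\ge\frac H2+\frac{\lambda|N|}{8\kappa^2}\ge2\lambda|M|+\gamma\lambda|N| .
\]
Also $G_j(\zv^*)\le\omega^2/\mu\le\lambda/8$ for $j\notin\cA$. This proves (C1).

For $B\subseteq\cA^c$ with $|B|=k$, we have $\norm{(\hS\hv)_B}^2=\norm{\X_B^\top\X\hv}^2/n^2\le\nu\,\hv^\top\hS\hv\le\nu\kappa H$. Hence
\[
\sum_{j\in B}G_j\le\sum_{j\in N}G_j+\frac{\norm{\cv_B}^2}\mu\le\kappa^2H+\frac{2(\nu\kappa H+k\omega^2)}\mu\le6\kappa^2D(\zv)+\frac{k\lambda}4 .
\]
If $k\ge12\kappa^2S$, the average gain over $B$ is at most $D(\zv)/(2S)+\lambda/4$. This implies (C2).
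\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Replacing $(\yv,\lambda,\rho)$ by $(\yv/\sqrt\lambda,1,\rho\lambda)$ leaves the iterates unchanged, so we assume $\lambda=1$. Then $0\le G_j\le\Lambda$ and $|G_j-1|\le\Lambda$. Throughout, $C$ is taken large enough and $c$ small enough. Put
\[
\eta=\rho\Lambda,\qquad\ell=\log(L/\delta),\qquad U=2\eta T,\qquad\zeta=\frac1{16\Gamma^2}.
\]
The step size bound in (ii) implies the one in (i), because $\Gamma^9\le L^3$ and $\ell\le L/\delta$. So in both cases
\begin{equation}\label{eq:par}
\eta\ell\le\frac{c\gamma}{\Gamma^8},\qquad48\Gamma^2L\le\rho T\le49\Gamma^2L,\qquad U\le98\Lambda\Gamma^2L\le L^2 .
\end{equation}
The function $\Theta(x)=e^x-e^{-x}+2x$ is odd and increasing, and
\begin{equation}\label{eq:Theta}
e^{|x|}-1\le|\Theta(x)|\le2e^{|x|}.
\end{equation}
Let $\tau$ be the first time $t$ at which $\norm{\piv^{(t)}}_1>\Lambda$ or $\min_jq_j^{(t)}<1/U$. We write $\E_s$ and $\bP_s$ for expectation and probability given the first $s$ steps. Under them, $\zv$ has inclusion probabilities $\piv^{(s)}$.

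\medskip\noindent\textbf{Step 1: the potentials follow their drift.}
We show that, with probability at least $1-\delta/4$, for all $t\le T\wedge\tau$ and all $j$,
\begin{align}
\Big|\Theta(\phi_j^{(t)})-\Theta(\phi_j^{(0)})-\rho\sum_{s<t}(\bar G_j^{(s)}-1)\Big|&\le\frac{\gamma L}8,\label{eq:trackT}\\
\Big|V(\phiv^{(t)})-V(\phiv^{(0)})+\rho\sum_{s<t}\bar D^{(s)}\Big|&\le\frac{\gamma L}8.\label{eq:trackV}
\end{align}

For $s<\tau$, Lemma~\ref{lem:mom} gives $\E_s[e^{|\Delta_j|/(2\eta)}-1]\le20q_j$. By Markov's inequality, the probability that $|\Delta_j|>1$ for some $j$ at some step $s<T\wedge\tau$ is at most
\[
\frac{20\Lambda T}{e^{1/(2\eta)}-1}\le80\Lambda\eta T\,e^{-1/(4\eta)}\le80L^3e^{-4\ell}\le\frac\delta8 .
\]

Let $\Psi(\phiv)=\sum_j\Psi_j(\phi_j)$ be any of the $p+1$ functions $V,\Theta(\phi_1),\dots,\Theta(\phi_p)$. For $s<\tau$, we have
\[
\sum_j|\Psi_j'|\,q_j\le3\Lambda,
\]
with derivatives evaluated at $\phiv^{(s)}$. Indeed, the sum is at most $2$ for $\Theta(\phi_j)$. For $V$ it is at most $S+2\norm{\piv^{(s)}}_1$, since $q_j/\pi_j\le1$ and $q_j/(1-\pi_j)\le2\pi_j$. Define the truncated increment
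\[
Y_s=\sum_j\big[\Psi_j(\phi_j^{(s)}+\Delta_j\one_{[|\Delta_j|\le1]})-\Psi_j(\phi_j^{(s)})\big]
\]
for $s<\tau$, and $Y_s=0$ otherwise. In every case $|\Psi_j''|\le|\Psi_j'|$ on $\bR$, so $|\Psi_j'(x+x')|\le e^{|x'|}|\Psi_j'(x)|$. Consequently, for $s<\tau$,
\[
|Y_s|\le2\sum_j|\Psi_j'||\Delta_j|,\qquad|Y_s-\langle\nabla\Psi,\Dv\rangle|\le\sum_j|\Psi_j'|\Delta_j^2 .
\]
By Lemma~\ref{lem:mom} and Minkowski's inequality,
\begin{gather}
|\E_sY_s-\langle\nabla\Psi,\E_s\Dv\rangle|\le120\Lambda\eta^2,\label{eq:bias}\\
\E_s|Y_s|^r\le(6\Lambda)^r\max_j\E_s|\Delta_j/q_j|^r\le20\,r!\,(6\Lambda\eta)^rU^{r-1}.\notag
\end{gather}
For $\theta=\pm\sqrt{\eta\ell}/(12\Lambda\eta U)$, expanding the exponential gives
\[
\E_se^{\theta Y_s}\le1+\theta\E_sY_s+\frac{20}U\sum_{r\ge2}\Big(\frac{\sqrt{\eta\ell}}2\Big)^r\le\exp\Big(\theta\E_sY_s+\frac{5\ell}T\Big).
\]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-\ell}$,
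\[
\max_{t\le T}\Big|\sum_{s<t}(Y_s-\E_sY_s)\Big|\le\frac{6\ell}{|\theta|}=72\Lambda U\sqrt{\eta\ell}.
\]
The errors \eqref{eq:bias} add up to at most $60\Lambda U\eta$. By \eqref{eq:par}, the total error is at most
\[
132\,\Lambda U\sqrt{\eta\ell}\le132\cdot98\sqrt c\,\gamma^2L\le\gamma L/8 .
\]
When no increment exceeds one, the $Y_s$ telescope. Lemma~\ref{lem:drift} identifies $\langle\nabla\Psi,\E_s\Dv\rangle$, and $2(p+1)e^{-\ell}\le\delta/8$. This proves \eqref{eq:trackT} and \eqref{eq:trackV}. We work on this event in Steps 2 and 3.

We record two consequences for $t\le T\wedge\tau$. First, \eqref{eq:Theta} and \eqref{eq:trackT} give
\[
1/q_j^{(t)}\le2+|\Theta(\phi_j^{(t)})|\le4L+\eta T<U .
\]
So $\tau\le T$ is possible only if $\norm{\piv^{(\tau)}}_1>\Lambda$. Second, $|\phi_j^{(t)}|\le\log U\le2\log L$, so $V(\phiv^{(t)})\ge-2p\log L$. In case (i), $V(\phiv^{(0)})\le SL+p\log L$. In case (ii), $e^{\phi_j^{(0)}}\le2L\pi_j^{(0)}$ gives $V(\phiv^{(0)})\le SL+2\Lambda L+p\log L$. As $3p\log L\le\gamma L/8$, inequality \eqref{eq:trackV} yields
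\begin{equation}\label{eq:budget}
\rho\sum_{s<t}\bar D^{(s)}\le\begin{cases}SL+\gamma L/4&\text{in case (i)},\\ 4\Lambda L&\text{in both cases}.\end{cases}
\end{equation}

\medskip\noindent\textbf{Step 2: the sampled subsets stay sparse.}
Call a time $s$ \emph{regular} if
\[
\E_s\big[(S+|N|)\one_{[|N|\ge k]}\big]\le\zeta .
\]
Let $D_+=D\,\one_{[|N|<k]}$, which is nonnegative by (C1). Since $|D|\le\Lambda(S+|N|)$, at a regular time we have
\begin{equation}\label{eq:regular}
\bP_s(|N|\ge k)\le\zeta,\qquad\E_sD_+\le\bar D^{(s)}+\Lambda\zeta .
\end{equation}
We show that, outside a further event of probability at most $\delta/4$, we have $\tau>T$ and every $s<T$ is regular.

\emph{Case (i).} Call $j\notin\cA$ \emph{open} if $\Theta(\phi_j)>-\gamma L/2$, and \emph{closed} otherwise. By \eqref{eq:Theta}, a closed index has $\pi_j\le4/(\gamma L)$. Suppose that fewer than $k$ indices are open at time $s$. Then
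\[
\norm{\piv^{(s)}}_1\le S+k-1+\frac{4p}{\gamma L}\le\Lambda .
\]
Let $N'$ be the number of closed indices in $\zv$. If $|N|\ge k$, then $N'\ge1$ and $S+|N|\le S+k-1+N'\le\Lambda N'$. Since $\Lambda\E_sN'\le4p\Gamma/L\le\zeta$, the time $s$ is regular.

It is therefore enough to show that fewer than $k$ indices are open at every $t\le T\wedge\tau$. Suppose that this first fails at time $t$, and let $B$ consist of $k$ indices that are open at that time. All earlier times $s$ are regular. By (C2), \eqref{eq:regular} and $2\Lambda\zeta\le\gamma$,
\[
\frac1k\sum_{j\in B}\bar G_j^{(s)}\le(1-\gamma)\Big(1+\frac{\E_sD_+}S\Big)+\Lambda\zeta\le1+\frac{1-\gamma}S\,\bar D^{(s)} .
\]
This holds for every set $B$ of size $k$ at once, so the dependence of $B$ on the path causes no difficulty. We average \eqref{eq:trackT} over $B$, and use $\Theta(-\log L)\le-L$ and \eqref{eq:budget}:
\[
\frac1k\sum_{j\in B}\Theta(\phi_j^{(t)})\le-L+(1-\gamma)\Big(L+\frac{\gamma L}4\Big)+\frac{\gamma L}8\le-\frac{5\gamma L}8 .
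\]
This contradicts the fact that every index in $B$ is open.

\emph{Case (ii).} All first and second partial derivatives of $\cE$ are at most $\Lambda$ in absolute value. This follows from Lemma~\ref{lem:drift}, since $\partial\bar G_j/\partial\pi_i$ is a difference of two numbers in $[0,\Lambda]$. Let $W_s=\cE(\phiv^{(s+1)})-\cE(\phiv^{(s)})$. For $s<\tau$, Taylor's theorem, $\E_s\Dv=-\rho\nabla\cE$ and Lemma~\ref{lem:mom} give
\[
|W_s|\le\Lambda\norm{\Dv}_1,\qquad\E_sW_s\le\frac\Lambda2\E_s\norm{\Dv}_1^2,\qquad\E_s\norm{\Dv}_1^2\le p\,\E_s\norm{\Dv}^2\le40p\Lambda\eta^2 .
\]
Up to time $T\wedge\tau$, the sums of the conditional means and of the conditional variances of the $W_s$ are thus each at most
\[
40p\Lambda^3\eta^2T\le40\cdot49\,p\Gamma^7L\rho\le40\cdot49\,L^4\rho\le\delta/4 .
\]
By Kolmogorov's inequality for martingales, with probability at least $1-\delta/4$ we have, for all $t\le T\wedge\tau$,
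\[
\norm{\piv^{(t)}}_1\le\cE(\phiv^{(t)})\le\cE(\phiv^{(0)})+2\le R_0+\norm{\piv^{(0)}}_1+2\le\Lambda .
\]
Hence $\tau>T$. For $s<T$ we then have $\E_se^{|N|}\le e^{2\Lambda}$. Since $S+|N|\le2\Lambda e^{|N|/2}$,
\[
\E_s\big[(S+|N|)\one_{[|N|\ge k]}\big]\le2\Lambda e^{2\Lambda-k/2}\le2\Lambda\gamma^2e^{-7\Lambda/2}\le\zeta,
\]
and $s$ is regular.

\medskip\noindent\textbf{Step 3: the iterate at time $T$ is close to $\zv^*$.}
Let $\cG_T$ be the event constructed in Steps 1 and 2. It depends only on the first $T$ steps and has probability at least $1-\delta/2$. Put $\chi_j=2z_j^*-1$. Condition (C1), applied to $\zv^*\setminus\{j\}$ when $j\in\cA$, gives $\chi_j(G_j(\zv^*)-1)\ge\gamma$ for all $j$. Therefore, at any time $s$,
\begin{equation}\label{eq:sign}
\chi_j(\bar G_j^{(s)}-1)\ge\gamma-2\Lambda\,\bP_s(\zv\ne\zv^*).
\end{equation}
At a regular time, (C1) and \eqref{eq:regular} give
\[
\bP_s(\zv\ne\zv^*)\le\E_sD_+/\gamma+\zeta\le\bar D^{(s)}/\gamma+2\Gamma\zeta .
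\]
Note that $4\Lambda\Gamma\zeta=\gamma/4$. Summing \eqref{eq:sign} over $s<T$, and using \eqref{eq:trackT} and \eqref{eq:budget}, we obtain on $\cG_T$
\[
\chi_j\Theta(\phi_j^{(T)})\ge-3L+\tfrac34\gamma\rho T-8\Lambda\Gamma L\ge\tfrac12\gamma\rho T,
\]
because $\gamma\rho T/4\ge12\Lambda\Gamma L$. Let $v_j=e^{-\chi_j\phi_j}$ be the odds that $z_j\ne z_j^*$. By \eqref{eq:Theta} and $\tau>T$, on $\cG_T$ we have
\begin{equation}\label{eq:entry}
\frac1{2\eta T}\le v_j^{(T)}\le\frac4{\gamma\rho T}\le\frac1{12L}\qquad\text{for all }j.
\end{equation}

\medskip\noindent\textbf{Step 4: the iterates stay close and converge at rate $1/t$.}
Let $\tau'$ be the first time $t\ge T$ at which $\max_jv_j^{(t)}>1/L$, and let $\cG=\cG_T\cap\{\tau'=\infty\}$. For $T\le t<\tau'$, we have
\[
|\pi_j-z_j^*|=q_j=\frac{v_j}{1+v_j},\qquad\norm{\piv}_1\le S+1\le\Lambda,\qquad\bP_t(\zv\ne\zv^*)\le\frac pL\le\frac\gamma{4\Lambda}.
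\]
By \eqref{eq:sign} and Lemma~\ref{lem:drift}, $\E_t[\chi_j\Delta_j]\ge\rho\gamma q_j/4$. By \eqref{eq:par}, $40\ell\eta^2\le\rho\gamma/8$. Expanding the exponential and using Lemma~\ref{lem:mom}, we get
\[
\E_te^{-\ell\chi_j\Delta_j}\le1-\frac{\ell\rho\gamma q_j}4+40q_j\ell^2\eta^2\le1-\frac{\ell\rho\gamma q_j}8 .
\]
Since $q_j\ge v_j/2$, it follows that
\begin{equation}\label{eq:super}
\E_t\big[(v_j^{(t+1)})^\ell\big]\le(v_j^{(t)})^\ell\Big(1-\frac{\ell\rho\gamma}{16}\,v_j^{(t)}\Big).
\end{equation}
Thus $(v_j^{(t\wedge\tau')})^\ell\one_{\cG_T}$, $t\ge T$, is a nonnegative supermartingale. By \eqref{eq:entry} and the maximal inequality,
\[
\bP(\cG_T,\ \tau'<\infty)\le p\,12^{-\ell}\le\delta/2 .
\]
So $\bP(\cG)\ge1-\delta$, and on $\cG$ we have $\hat\zv^{(t)}=\zv^*$ for all $t\ge T$.

Let $I_t$ be the indicator of $\cG_T\cap\{\tau'>t\}$, and put $m_t=(\E[(v_j^{(t)})^\ell I_t])^{1/\ell}$. Jensen's inequality gives $\E[(v_j^{(t)})^{\ell+1}I_t]\ge m_t^{\ell+1}$. Since $I_{t+1}\le I_t$, inequality \eqref{eq:super} implies $m_{t+1}\le m_te^{-\rho\gamma m_t/16}$, and hence
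\[
1/m_{t+1}\ge1/m_t+\rho\gamma/16 .
\]
Together with \eqref{eq:entry}, this gives $m_t\le16/(\gamma\rho t)$. As $\ell\ge\log p$,
\[
\E\big[\norm{\piv^{(t)}-\zv^*}_\infty\one_\cG\big]\le\Big(\sum_j\E[(v_j^{(t)})^\ell I_t]\Big)^{1/\ell}\le\frac{16\,p^{1/\ell}}{\gamma\rho t}\le\frac{44}{\gamma\rho t}.
\]
The supermartingales converge almost surely, and by Fatou's lemma their limits vanish on $\cG$. This proves (a) and the upper bound in (b).

For the lower bound, Lemma~\ref{lem:mom} gives $\E_te^{|\Delta_j|}\le1+40q_j\eta$ for $T\le t<\tau'$. Hence
\[
\E[I_{t+1}/v_j^{(t+1)}]\le\E[I_t/v_j^{(t)}]+40\eta .
\]
With \eqref{eq:entry}, this gives $\E[\one_\cG/q_j^{(t)}]\le1+40\eta t\le41\eta t$. By the Cauchy--Schwarz inequality, $\E[q_j^{(t)}\one_\cG]\ge\bP(\cG)^2/(41\eta t)\ge1/(164\eta t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
Let $Q=\log(p/S)\to\infty$ and $k=\lceil S/\sqrt Q\rceil$. For large $p$ we have $k\le S$ and $2k\le p-S$. Since $n\ge2SQ$ and $\log p=o(n)$,
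\begin{equation}\label{eq:kchoice}
\log(ep/k)=(1+o(1))Q,\qquad S=o(kQ),\qquad kQ\le S\sqrt Q+Q=o(n).
\end{equation}
All $o(1)$ terms below are deterministic and do not depend on $\zv$, $B$ or $\bv^*$.

\medskip\noindent\textbf{Step 1: events of probability tending to one.}
We apply Lemma~\ref{lem:DS} to each $\X_{\cA\cup J}$ with $|J|=2k$, taking $t^2=4k\log(ep/k)+2\sqrt Q$. By a union bound and \eqref{eq:kchoice}, condition \eqref{eq:SE} holds with some $\mu\le1\le\nu$ that both tend to one.

Let $\mathcal H$ be the span of $\xiv$ and the active columns. It has dimension at most $S+1$ and is independent of the inactive columns. For $J\subseteq\cA^c$ with $|J|=k$, the restriction of $\X_J^\top$ to $\mathcal H$ is therefore a standard Gaussian matrix in an orthonormal basis of $\mathcal H$. Lemma~\ref{lem:DS} with $t^2=2k\log(ep/k)+2\sqrt Q$, a union bound and \eqref{eq:kchoice} give
\begin{equation}\label{eq:cross}
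\norm{\X_J^\top\ev}^2\le(2+o(1))\,kQ\,\norm{\ev}^2\quad\text{for all }\ev\in\mathcal H\text{ and }J\subseteq\cA^c\text{ with }|J|\le k .
\end{equation}

The residual $\rv$ is a projection of $\xiv$, and given $(\X_\cA,\xiv)$ each $X_j^\top\rv$ with $j\notin\cA$ is $\cN(0,\norm{\rv}^2)$. Since $p\,\bP(|\cN(0,1)|>\sqrt{2\log p})\to0$, condition \eqref{eq:window} gives
\begin{equation}\label{eq:omega}
\norm{\rv}^2\le(1+o(1))n\sigma^2,\qquad\omega^2\le(1+o(1))\frac\lambda{(1+\varepsilon)^2}.
\end{equation}

Given $\X$ satisfying \eqref{eq:SE}, the vector $\hb_\cA-\bv^*_\cA$ is centered Gaussian with covariance at most $\sigma^2\I/(\mu n)$. By a union bound and by Markov's inequality, with probability tending to one,
\[
\norm{\hb-\bv^*}_\infty\le\frac{\sigma(\sqrt{2\log S}+Q^{1/4})}{\sqrt{\mu n}},\qquad\norm{\hb-\bv^*}^2\le\frac{\sigma^2S\sqrt Q}{\mu n}.
\]
Here $\sigma^2/n\le a^2/(2Q)$, because $n\ge n_1$. By \eqref{eq:window}, both $\sqrt\lambda$ and $\sigma\sqrt{2(\log S)/n}$ are at most $a$, and $b\ge\sqrt\lambda+(\varepsilon-o(1))a$. So for large $p$,
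\begin{equation}\label{eq:beta}
b^2\ge(1+\varepsilon)\lambda,\qquad\norm{\hb-\bv^*}=o(a\sqrt S).
\end{equation}
In particular, $R_0\ge\norm{\X\hb}^2/n\ge\mu b^2S\ge\lambda S$. The rest of the proof is deterministic.

\medskip\noindent\textbf{Step 2: condition (C1).}
Take $w=\kappa^{-2}$ and an admissible $\zv$. By Lemma~\ref{lem:LS},
\[
H\ge\frac\mu\kappa\big(\norm{\hv_\cA}^2+\norm{\av_N}^2\big)\ge\frac\mu\kappa\norm{\hv_\cA}^2+w\sum_{j\in N}G_j(\zv).
\]
Substituting in \eqref{eq:Did} gives
\begin{equation}\label{eq:Dsharp}
D(\zv)\ge\frac\mu\kappa\norm{\hv_\cA}^2-\lambda|M|+\Big(\frac\lambda{\kappa^2}-\frac{\omega^2}\nu\Big)|N| .
\end{equation}
We have $\norm{\hv_\cA}^2\ge b^2|M|$ and $(1+\varepsilon)^{-1}\le1-\varepsilon/2$. By \eqref{eq:omega} and \eqref{eq:beta}, for large $p$ the coefficient of $|N|$ is at least $\varepsilon\lambda/4$, and $D(\zv)\ge\varepsilon\lambda(|M|+|N|)/4$. Also $G_j(\zv^*)\le\omega^2/\mu\le(1-\varepsilon/4)\lambda$ for $j\notin\cA$. This is (C1).

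\medskip\noindent\textbf{Step 3: condition (C2).}
Fix an admissible $\zv$ and $B\subseteq\cA^c$ with $|B|=k$. Let
\[
\ev=\yv-\X_\cA\av_\cA=\X_\cA\hv_\cA+\rv\in\mathcal H,\qquad\dv=\X^\top\ev/n .
\]
Then $\cv=\dv-\hS_{[p],N}\av_N$. From $\cv_N=0$ we get $\norm{\av_N}\le\norm{\dv_N}/\mu$. With $J=B\cup N$, consider the vector
\[
\tilde\cv=\dv_J+(\nu\I-\hS_{JJ})\av_J .
\]
Its entries are $c_j$ on $B\setminus N$ and $\nu\alpha_j$ on $N$. By Lemma~\ref{lem:LS}, $G_j(\zv)\le\tilde c_j^{\,2}/\mu$ for all $j\in J$. Hence
\[
\Big(\mu\sum_{j\in B}G_j(\zv)\Big)^{1/2}\le\norm{\dv_B}+(\nu-\mu)\norm{\av_N}\le\norm{\dv_B}+(\kappa-1)\norm{\dv_N}.
\]
Put $x=\norm{\hv_\cA}^2/S$. As $\rv$ is orthogonal to the active columns, $\norm{\ev}^2/n\le(1+o(1))(Sx+\sigma^2)$. Applying \eqref{eq:cross} to $B$ and to $N$, we obtain
\begin{equation}\label{eq:avg}
\frac1k\sum_{j\in B}G_j(\zv)\le(1+o(1))\frac{2Q}n\,(Sx+\sigma^2).
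\end{equation}

Let $m=|M|/S$ and $m'=\min\{1,x/a^2\}$. By \eqref{eq:beta},
\[
a\sqrt{|M|}\le\norm{\bv^*_M}\le\norm{\hv_\cA}+o(a\sqrt S).
\]
Since $m\le1$, this gives $m\le m'+o(1)$. Now write
\[
Sx+\sigma^2=(x-a^2m')\,S+m'\,(Sa^2+\sigma^2)+(1-m')\,\sigma^2,
\]
where the three coefficients $x-a^2m'$, $m'$ and $1-m'$ are nonnegative. After multiplication by $2(1+\varepsilon)Q/n$, the quantities $S$, $Sa^2+\sigma^2$ and $\sigma^2$ are at most $1$, $a^2$ and $\lambda$, respectively. The first two bounds follow from $n\ge(1+\varepsilon)n_1$, and the third from \eqref{eq:window}. Therefore
\[
(1+\varepsilon)\frac{2Q}n\,(Sx+\sigma^2)\le x+\lambda(1-m')\le x+\lambda(1-m)+o(\lambda).
\]
On the other hand, $\lambda+D(\zv)/S\ge\lambda$ by Step 2, and \eqref{eq:Dsharp} gives
\[
\lambda+\frac{D(\zv)}S\ge\frac\mu\kappa\big(x+\lambda(1-m)\big).
\]
Combining these bounds with \eqref{eq:avg}, we find for large $p$ that
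\[
\frac1k\sum_{j\in B}G_j(\zv)\le\frac{1+o(1)}{1+\varepsilon}\Big(\lambda+\frac{D(\zv)}S\Big)\le\Big(1-\frac\varepsilon4\Big)\Big(\lambda+\frac{D(\zv)}S\Big).
\]
This is (C2). Finally, $2R_0/\lambda\ge2S\ge S+k$, so Theorem~\ref{thm:main}(i) applies conditionally on the data.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
The estimator with the largest probability of success minimizes $\norm{\yv-a\X\zv}^2$ over the sets $\zv$ of size $S$. It is enough to show that $\zv^*$ is not a minimizer, with probability tending to one.

Condition on $\cA$ and $\xiv$. The variables $Z_l=X_l^\top\xiv/\norm{\xiv}$ are independent standard normal, and they are independent of the components of the columns orthogonal to $\xiv$. Let $i$ minimize $Z_l$ over $\cA$, and let $j$ maximize $Z_l$ over $\cA^c$. Then
\[
Z_j-Z_i=(1+o_\bP(1))\big(\sqrt{2\log p}+\sqrt{2\log S}\big)=(1+o_\bP(1))\,a\sqrt{n_2}/\sigma .
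\]
Also, $\norm{X_j-X_i}^2$ is the sum of $(Z_j-Z_i)^2=o_\bP(n)$ and twice a $\chi^2_{n-1}$ variable. Exchanging $i$ for $j$ changes the residual sum of squares by
\[
a^2\norm{X_j-X_i}^2-2a\norm{\xiv}(Z_j-Z_i)=2a^2\big[(1+o_\bP(1))\,n-(1+o_\bP(1))\sqrt{nn_2}\big].
\]
Since $n\le(1-\varepsilon)n_2$, this is negative with probability tending to one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:corr}}

\begin{proof}
Write the interval containing the spectrum as $[4\mu,\nu/4]$, and take $c_0\le1$. Apply Lemma~\ref{lem:DS} to $\X_J\boldsymbol\Sigma_{JJ}^{-1/2}$ and take a union bound over $J$. This gives an absolute constant $c_1>0$ with the following property: if $m\le p$ and $m\log(ep/m)\le c_1n$, then with probability at least $1-2e^{-c_1n}$ every $m\times m$ principal submatrix of $\hS$ has its spectrum in $[\mu,\nu]$.

In case (a), take $k=\lceil12\kappa^2S\rceil$. In case (b), take $k=\lfloor c_1n/(3\log(ep))\rfloor$, and note that
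\begin{equation}\label{eq:Sb}
1\le S\le\frac{\norm{\bv^*}^2+\sigma^2}\lambda\le\frac n{C_0\log p}.
\end{equation}
For $C_0$ large, $m=\min\{p,S+2k\}$ satisfies $m\log(ep/m)\le c_1n$ in both cases, and $n\to\infty$. So \eqref{eq:SE} holds with probability tending to one.

Given such a design, Gaussian tail bounds in $\xiv$ show that, with probability tending to one,
\[
\omega^2\le\frac{2\nu\sigma^2\log p}n,\qquad\norm{\hb-\bv^*}_\infty^2\le\frac{2\sigma^2\log p}{\mu n},\qquad R_0\le2\nu\norm{\bv^*}^2+4\sigma^2 .
\]
In both cases $C_0\sigma^2(\log p)/n\le\lambda\le c_0a^2$. For $C_0$ large and $c_0$ small, we thus have $b\ge a/2$, and the hypotheses of Proposition~\ref{prop:SE} hold. This gives (C1) with $\gamma=1/(8\kappa^2)$, and in case (a) also (C2).

In case (b), take $\Lambda=R_0/\lambda+\norm{\piv^{(0)}}_1+S+2$. By \eqref{eq:Sb} and the bound on $R_0$,
\[
11\Lambda+4\log\frac1\gamma\le\Big(11c_0+\frac{C_1}{C_0}\Big)\frac n{\log p},
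\]
where $C_1$ depends only on $\mu$ and $\nu$. The right side is at most $k$ for $C_0$ large and $c_0$ small, as Theorem~\ref{thm:main}(ii) requires.
\end{proof}

\end{document}
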